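# When Are Quantile Regression and Distribution Regression Both Correctly Specified?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural functions in nonseparable triangular models can be estimated from a quantile regression or a distribution regression model, and either model can be enlarged with series terms. This paper characterizes the continuous conditional distributions that satisfy both models. The two finite sets of regressors may differ, the link is arbitrary, and no differentiability is assumed. On each interval of quantile levels affected by the conditioning variables, the outcome must be an exponential polynomial transformation of a location model or a polynomial transformation of a location-scale model. For a bounded outcome, such as an expenditure share, the two models are therefore incompatible for every choice of continuous regressors, unless the conditional distribution is constant. With power series only polynomial transformations of location models remain. A local classification holds when the tails are trimmed.

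## 1. Introduction

Quantile regression (QR) and distribution regression (DR) are two leading ways to model a conditional distribution with finitely many regressors (Koenker and Bassett, 1978; Foresi and Peracchi, 1995). Chernozhukov, Fernández-Val, Newey, Stouli and Vella (2020), hereafter CFNSV, use them to build two baseline specifications of the triangular model of Imbens and Newey (2009). They explain how to enlarge each baseline with series terms, and they report both sets of estimates for Engel curves. This practice raises a question: for which distributions are both specifications correct?

A normal linear regression satisfies both, with the probit link. If the two sets of regressors can be chosen freely, one might expect many more examples, since each model then has any finite number of function-valued coefficients. We show that the overlap is small and describe it. On each relevant interval of quantile levels, the conditioning variables act through at most two indices, and the dependence on the quantile level is fixed by the link and finitely many constants.

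The closest work is Koenker, Leorato and Peracchi (2013) and Leorato and Peracchi (2015). They compare the two estimators in the linear location model, where both can be correctly specified, and in departures from it. Chernozhukov, Fernández-Val and Melly (2013) note that the models coincide for saturated regressors and are otherwise not nested. Rothe and Wied (2013) give specification tests for each model. Kato and Sasaki (2026) show that the choice between them can decide whether a functional is regularly estimable. To our knowledge, the intersection of the two classes with unrestricted regressors has not been determined.

We obtain three sets of results. First, we classify the intersection, both globally and on trimmed ranges. Second, we show that it is trivial for bounded outcomes, the setting in which CFNSV develop inference for continuous outcomes. Third, we compute it for power series and for the CFNSV baselines, and ask whether two correct specifications must give the same structural functions. All the results concern exact specification. They do not measure how well one model approximates the other.

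The proof studies families of increasing functions that span a finite-dimensional space and whose inverses do too. We first derive analyticity from continuity, a strategy familiar from the theory of functional equations (Járai, 2005). We then show that a dense set of members of the family induce isomorphisms between two fixed Riemann surfaces, and uniformization makes these isomorphisms affine. The last step uses the classical description of finite-dimensional translation-invariant spaces (Anselone and Korevaar, 1964). The emergence of a group is similar in spirit to Elekes and Rónyai (2000), whose result we do not use.

Section 2 sets up the models, Section 3 states the classification, and Section 4 applies it to triangular systems. The Appendix contains the proofs.

## 2. Modelling Framework

The triangular model is
$$Y=g(X,\varepsilon),\qquad X=Q_X(V\mid Z),\qquad (\varepsilon,V)\text{ independent of }Z,$$
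where $V=F_X(X\mid Z)$ is uniform. The distribution structural function is $G(y,x)=\int_0^1F_Y(y\mid x,v)\,dv$. Its mean and quantiles are the average and quantile structural functions (ASF and QSF).

### 2.1. Quantile and Distribution Regression Specifications

Let $F(y\mid s)$ and $Q(u\mid s)$ be the distribution and quantile functions of $Y$ given $S=s$, where $s$ ranges over a connected open set $\mathcal S\subset\mathbb R^d$. With a continuous instrument we take $S=(X,\Phi^{-1}(V))$, where $\Phi$ is the standard normal CDF. With any instrument we can fix $Z=z$ and take $S=X$. Replacing $(Y,S)$ by $(X,Z)$ covers the first stage.

Let $\Gamma$ be a continuous, strictly increasing CDF on $\mathbb R$. The two specifications are
$$Q(u\mid s)=w_Q(s)'\beta(u),\qquad u\in\mathcal U,\ s\in\mathcal S,\tag{2.1}$$
$$F(y\mid s)=\Gamma\big(w_D(s)'\gamma(y)\big),\qquad y\in\mathcal Y_0,\ s\in\mathcal S.\tag{2.2}$$
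The CFNSV baselines use $w_Q=w_D=(1,X,\Phi^{-1}(V),X\Phi^{-1}(V))'$.

**Assumption 1.** [Continuity] *There is an open interval $\mathcal Y$ that each $F(\cdot\mid s)$ maps continuously and strictly increasingly onto $(0,1)$. The vectors $w_Q$ and $w_D$ have finite dimension and are continuous on $\mathcal S$.*

The sets $\mathcal U\subset(0,1)$ and $\mathcal Y_0\subset\mathcal Y$ are open intervals. The specifications are *untrimmed* if $\mathcal U=(0,1)$ and $\mathcal Y_0=\mathcal Y$. We impose no conditions on $\beta$ or $\gamma$.

**Assumption 2.** [Unique Continuation] *A linear combination of the components of $w_Q$ that is constant on a nonempty open subset of $\mathcal S$ is constant on $\mathcal S$. The same holds for $w_D$.*

Assumption 2 holds for real analytic regressors, and for splines between knots. It only prevents different models from being pasted together over different parts of $\mathcal S$.

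*Remark 1.* Every ball in $\mathcal S$ contains a ball on which Assumption 2 holds. Choose a sub-ball that minimizes the sum of the dimensions of the function spaces spanned on it by $(1,w_Q)$ and by $(1,w_D)$. Restriction to any smaller ball is then injective on both spaces.

### 2.2. Transformation Models

An *exponential polynomial* is a real function $\xi\mapsto\sum_kP_k(\xi)e^{\lambda_k\xi}$, where the sum is finite, the $P_k$ are complex polynomials and $\lambda_k\in\mathbb C$. We consider models of the form
$$Q\big(\Gamma(\chi(\xi))\mid s\big)=\varphi\big(a(s)+b(s)\xi\big).\tag{2.3}$$
We call $(\varphi,\chi,a,b)$ *admissible* if $a$ and $b$ are continuous, $b>0$, and one of the following holds:

- **(L)** $\varphi$ and $\chi$ are exponential polynomials and $b\equiv1$;
- **(LS)** $\varphi$ and $\chi$ are polynomials.

When $\varphi$ and $\chi$ are strictly increasing and $\chi(\mathbb R)=\mathbb R$, equation (2.3) says that $Y=\varphi(a(S)+b(S)\xi)$, where $\xi$ is independent of $S$ with CDF $\Gamma\circ\chi$. Examples are $Y=\exp(a(S)+\xi)$ and $Y=(a(S)+b(S)\xi)^3$ with $\xi\sim\Gamma$.

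## 3. Classification

A level $u$ is *active* if $s\mapsto Q(u\mid s)$ is not constant. The active levels form an open set.

**Theorem 1.** [Untrimmed Specifications] *Suppose Assumptions 1 and 2 hold, and (2.1)–(2.2) hold untrimmed. Then:*

*(a) Each component of the set of active levels has $0$ or $1$ as an endpoint, so there are at most two.*

*(b) For each component $\mathcal U_0$ there is an admissible $(\varphi,\chi,a,b)$ such that (2.3) holds on $\mathbb R\times\mathcal S$. The functions $\varphi$ and $\chi$ are strictly increasing on $\mathbb R$, and $\Gamma(\chi(\mathbb R))=\mathcal U_0$.*

*Conversely, a conditional distribution as in Assumption 1 with properties (a) and (b) satisfies (2.1)–(2.2) untrimmed, for some finite vectors of continuous regressors.*

Two components can occur. For $Y=b(S)\xi$ with $\xi\sim\Gamma$ and $b$ nonconstant, the level $\Gamma(0)$ is inactive. Above it, (2.3) holds with $\varphi=\chi=\exp$ and location index $\log b$.

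Empirical work often leaves the tails unspecified. The functional forms in Theorem 1 do not come from the tails.

**Theorem 2.** [Trimmed Specifications] *Suppose Assumptions 1 and 2 and (2.1)–(2.2) hold, and fix $s_0\in\mathcal S$. Consider the active levels $u_0\in\mathcal U$ with $Q(u_0\mid s_0)\in\mathcal Y_0$. For each $u_0$ in a dense open subset of these, there is an admissible $(\varphi,\chi,a,b)$ such that (2.3) holds for $(\xi,s)$ near $(0,s_0)$, with $\Gamma(\chi(0))=u_0$ and $\chi'(0)>0$.*

*Remark 2.* The DR class is unchanged by continuous, strictly increasing transformations of $Y$. The theorems therefore also apply to QR for $\log Y$, or for the logit of a share, after replacing $Y$ by its transform.

## 4. Implications for Triangular Models

### 4.1. Bounded Outcomes

The next result does not need Assumption 2.

**Theorem 3.** [Incompatibility] *Suppose Assumption 1 holds with $\mathcal Y$ bounded. If (2.1)–(2.2) hold untrimmed, then $F(\cdot\mid s)$ does not depend on $s$.*

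Suppose that $X$ is continuously distributed on an interval given $Z$. Theorem 3 applies along each curve $x\mapsto(x,F_X(x\mid z))$. For a bounded continuous outcome, both second stages can therefore be correct only if $Y$ and $X$ are independent given $Z$. This holds for discrete and continuous instruments, and needs no model for the first stage.

In the application of CFNSV, such independence would mean that budget shares are unrelated to total expenditure given earnings and the presence of children. If it fails and the shares satisfy Assumption 1, at least one of the two untrimmed specifications is incorrect. Adding spline terms or changing the link cannot reconcile them.

### 4.2. Power Series and Baseline Models

**Theorem 4.** [Power Series] *Suppose Assumption 1 holds, the components of $w_Q$ and $w_D$ are polynomials in $s$, and $F(\cdot\mid s)$ depends on $s$. If (2.1)–(2.2) hold untrimmed, then*
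$$Y=\varphi(a(S)+\xi),\qquad \xi\mid S\sim\Gamma\circ\chi,\tag{4.1}$$
*where $a$ is a polynomial and $\varphi,\chi$ are strictly increasing polynomials. Every such model satisfies both specifications with enough power series terms.*

**Corollary 1.** [Baselines] *(a) In Theorem 4, $\varphi$ is affine if $w_Q$ has degree at most two in each coordinate. The same statement holds for $\chi$ and $w_D$.*

*(b) In Theorem 2, suppose $w_Q$ and $w_D$ are polynomials of degree at most one in each coordinate. Then near $(u_0,s_0)$ either*
$$Q(u\mid s)=A(s)+\sigma\,\Gamma^{-1}(u)\qquad\text{or}\qquad Q(u\mid s)=y_*+\frac{A(s)}{t_*-\Gamma^{-1}(u)},$$
*for constants $\sigma,y_*,t_*$ and a function $A$ in the span of $(1,w_Q)$.*

By (a), a QR baseline that is not a pure location model satisfies no untrimmed power series DR specification, whatever its degree or link.

Now take $\Gamma=\Phi$, a relevant instrument ranging over an open interval, and first stage regressors $(1,Z)'$. Apply (a) to each stage. Unless $Y$ is independent of $(X,V)$, the only systems common to the two untrimmed baselines are
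$$X=\pi_1+\pi_2Z+\sigma_1\eta,\qquad Y=\beta_1+\beta_2X+(\beta_3+\beta_4X)\eta+\sigma_2e,$$
where $\eta$ and $e$ are independent standard normal variables, independent of $Z$. This is the control regression of Garen (1984) with a homoskedastic normal error. Its QSF is
$$\beta_1+\beta_2x+\{\sigma_2^2+(\beta_3+\beta_4x)^2\}^{1/2}\,\Phi^{-1}(\tau).$$

Theorems 3 and 4 require untrimmed specifications. The second form in (b) shows that trimming admits further models.

### 4.3. Structural Functions

Without full support, the structural functions extrapolate (2.1) or (2.2) beyond the support of $(X,V)$. Suppose Theorem 4 applies on an open set of values of $S=(X,\Phi^{-1}(V))$. Then
$$w_Q(s)'\beta(u)=\varphi\big(a(s)+\chi^{-1}(\Gamma^{-1}(u))\big),\qquad w_D(s)'\gamma(y)=\chi\big(\varphi^{-1}(y)-a(s)\big).$$
These are polynomial identities in $s$, so they hold on $\mathbb R^2$. The two specifications thus extrapolate to the same distribution and give the same structural functions.

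With a discrete instrument this can fail, even though each model is identified, as in Newey and Stouli (2021). Let $Z$ take finitely many integer values, at least two. Let $X=Z+\sigma\eta$, with $\sigma>0$ and $\eta,e$ as above. Let $k$ be an increasing homeomorphism of $\mathbb R$ such that $\rho(y)=k^{-1}(y)-y$ is nonconstant and has period one. Consider the structural equations
$$Y=X-\sigma\eta+k^{-1}(\sigma e)\qquad\text{and}\qquad Y=k^{-1}(X-\sigma\eta+\sigma e).$$
They generate the same data, because $X-\sigma\eta$ is an integer. The first is a QR baseline, and the second is a probit DR baseline with index $\{k(y)-x+\sigma\eta\}/\sigma$. The regressors $1,X,\eta,X\eta$ are linearly independent, so each model is identified.

The first ASF is linear. The second is $x+\mathrm E\rho(x+\sigma e-\sigma\eta)$, which is nonlinear because Gaussian convolution annihilates no Fourier coefficient of $\rho$. Both baselines fit exactly, yet their structural functions differ.

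## Appendix A. Local Theory

### A.1. Notation

Let $f_s(t)=Q(\Gamma(t)\mid s)$, an increasing homeomorphism from $\mathbb R$ onto $\mathcal Y$. Its inverse is $h_s(y)=\Gamma^{-1}(F(y\mid s))$. Put $I=\Gamma^{-1}(\mathcal U)$ and $J=\mathcal Y_0$, and define
$$E=\operatorname{span}\{f_s|_I:s\in\mathcal S\},\qquad H=\operatorname{span}\{h_s|_J:s\in\mathcal S\}.$$
By (2.1)–(2.2), these are finite-dimensional spaces of continuous functions, and $s\mapsto(f_s,h_s)\in E\times H$ is continuous. Convergence in these spaces is uniform on compact sets.

Call $t$ active if $\Gamma(t)$ is active. Assumption 2 has two consequences.

**(F1)** For each nonempty open $B\subset\mathcal S$, the $f_s$ with $s\in B$ span $E$, and the $h_s$ with $s\in B$ span $H$. Indeed, a linear functional on $E$ takes a value of the form $c'w_Q(s)$ at $f_s$, so it is zero if it vanishes for $s\in B$. The argument for $H$ is the same.

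**(F2)** If $t\in I$ is active, then $s\mapsto f_s(t)$ is nonconstant on every ball. If also $y=f_{s_0}(t)\in J$, the same holds for $s\mapsto h_s(y)$. Otherwise $h_s(y)=t$ for all $s$, and $t$ would be inactive.

Throughout this appendix fix $s_0$, and define the open sets
$$T=\{t\in I:\ t\text{ is active},\ f_{s_0}(t)\in J\},\qquad T'=f_{s_0}(T).$$

Let $f$ be holomorphic and nonconstant on a disc $\Delta\subset\mathbb C$. A *continuation* of $f$ consists of a connected Riemann surface $M$, holomorphic functions $\tau,\upsilon$ on $M$ with $\tau$ nonconstant, and a nonempty connected open set $O\subset\tau^{-1}(\Delta)$ on which $\upsilon=f\circ\tau$. We use three classical results.

**(R1)** There are a continuation $(M_f,\tau_f,\upsilon_f)$ and a holomorphic map $j_f:\Delta\to M_f$, with $\tau_f\circ j_f=\mathrm{id}$ and $\upsilon_f\circ j_f=f$, that have the following property. For every continuation $(M,\tau,\upsilon,O)$ of $f$, there is a holomorphic map $M\to M_f$ equal to $j_f\circ\tau$ on $O$.

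Here $M_f$ is the analytic configuration of $f$ (Weyl, 1955, §§2–3), including algebraic branch points and omitting the points where a coordinate is infinite. The map sends a point of $M$ to the Puiseux expansion of $\upsilon$ in terms of $\tau$ at that point.

**(R2)** The universal cover of a noncompact connected Riemann surface is $\mathbb C$ or the unit disc (Farkas and Kra, 1992, Ch. IV). Automorphisms of $\mathbb C$ are affine. Automorphisms of the disc satisfy
$$(1-|\xi|^2)\,|g'(\xi)|+|g(\xi)|^2=1.\tag{A.1}$$

**(R3)** The common zeros of any family of holomorphic functions on an open subset of $\mathbb C^n$ form an analytic set. Through each non-isolated point of this set passes a nonconstant holomorphic curve contained in it (Chirka, 1989, Ch. 1).

### A.2. Auxiliary Lemmas

**Lemma 1.** [Smoothness] *For each $n$, all elements of $E$ are $C^n$ on a dense open subset of $T$, and all elements of $H$ are $C^n$ on a dense open subset of $T'$.*

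**Proof.** The case $n=0$ is clear. Suppose the claim holds for $n$, on sets $\Omega\subset T$ and $\Omega'\subset T'$. Let $K\subset T$ be a compact interval. Take a ball $B$ around $s_0$ with $f_s(K)\subset T'$ for $s\in B$. Fix $s\in B$ and write $f=f_s$, $h=h_s$.

Every open subinterval of $K$ contains an interval $[t_1,t_2]\subset\Omega$ whose image under $f$ lies in $\Omega'$. By (F2), choose $s_i\to s$ with $f_{s_i}(t_1)\ne f(t_1)$. Write $f_i,h_i$ for the corresponding maps, and set
$$\epsilon_i=\max_{[t_1,t_2]}|f_i-f|+\max_{[f(t_1),f(t_2)]}|h_i-h|.$$
Then $0<\epsilon_i\to0$. By finite dimensionality, along a subsequence $(f_i-f)/\epsilon_i\to e$ and $(h_i-h)/\epsilon_i\to k$ uniformly on these intervals. The limits are restrictions of elements of $E$ and $H$, and they are not both zero.

The formula for the integral of an inverse function gives
$$\int_{t_1}^tf+\int_{f(t_1)}^{f(t)}h=tf(t)-t_1f(t_1).$$
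Subtracting this from the same formula for $(f_i,h_i)$ yields
$$\int_{t_1}^t(f_i-f)+\int_{f(t_1)}^{f(t)}(h_i-h)=R_i(t)-R_i(t_1),\qquad R_i(t)=\int_{f_i(t)}^{f(t)}\{h_i(y)-t\}\,dy.$$
By monotonicity, $|R_i(t)|\le|f(t)-f_i(t)|\,|h_i(f(t))-h(f(t))|\le\epsilon_i^2$. Dividing by $\epsilon_i$ and taking limits,
$$\int_{t_1}^te+\int_{f(t_1)}^{f(t)}k=0,\qquad t\in[t_1,t_2].$$
If $k\equiv0$, this forces $e\equiv0$. Hence $k(f(t))\neq0$ at some interior $t$. The antiderivatives of $e$ and $k$ are $C^{n+1}$, so $f$ is $C^{n+1}$ near that point by the implicit function theorem.

Thus each $f_s$ with $s\in B$ is $C^{n+1}$ on a dense open subset of $K$. Finitely many of them span $E$, and $K$ was arbitrary. The argument for $H$ is symmetric. ∎

**Lemma 2.** [Analyticity] *Lemma 1 holds with "real analytic" in place of "$C^n$".*

**Proof.** By symmetry it suffices to treat $E$. Let $L=\dim H$, and take $\Omega,\Omega'$ from Lemma 1 with $n=(L+1)\dim E$. Inside any given open subinterval of $T$, choose an open interval $T_0\subset\Omega$, and a ball $B$ around $s_0$, such that $f_s(T_0)\subset\Omega'$ for $s\in B$.

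*Step 1. A linear differential equation.* Shrink $T_0$ so that $m=\dim(E|_{T_0})$ is minimal among its subintervals. The Wronskian of a basis cannot vanish identically, since the basis would then be linearly dependent on a subinterval. Shrink $T_0$ again so that the Wronskian never vanishes. All $e\in E$ then satisfy
$$e^{(m)}=\sum_{j<m}A_je^{(j)}\quad\text{on }T_0,\tag{A.2}$$
with $A_j\in C^{mL}$. By Cramer's rule, $A_j^{(l)}(t)$ is a fixed polynomial in the values and derivatives at $t$ of a basis, divided by a power of its Wronskian. The same formula is valid for every basis.

*Step 2. The coefficients satisfy algebraic differential equations.* By (F1) and continuity, there are balls $B_1,\dots,B_m\subset B$ such that $f_{s_1},\dots,f_{s_m}$ is a basis of $E|_{T_0}$ whenever $s_i\in B_i$.

Given $T_{i-1}$, pick $t\in T_{i-1}$ and $s\in B_i$, and let $y_i=f_s(t)\in\Omega'$. By (F2), the set $\{h_{\tilde s}(y_i):\tilde s\in B_i\}$ is a nondegenerate interval containing $t$. It therefore contains an open interval $T_i\subset T_{i-1}$.

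For each $t\in T_m$, choose $s_i\in B_i$ with $h_{s_i}(y_i)=t$, for $i=1,\dots,m$. Let $c(t)\in\mathbb R^{mL}$ collect the coordinates of $h_{s_1},\dots,h_{s_m}$ in a fixed basis of $H$. No regularity of $t\mapsto c(t)$ is needed.

The derivatives of $h_{s_i}$ at the fixed point $y_i$ are fixed linear functions of $c(t)$. The first derivative is nonzero, because the inverse $f_{s_i}$ is differentiable at $t$. Hence $f_{s_i}(t)=y_i$ and the derivatives of $f_{s_i}$ at $t$ are fixed rational functions of $c(t)$. By Step 1,
$$A_j^{(l)}(t)=R_{jl}(c(t)),\qquad t\in T_m,\quad l=0,\dots,mL,$$
for fixed rational functions $R_{jl}$ whose denominators do not vanish at $c(t)$. Any $mL+1$ rational functions of $mL$ variables are algebraically dependent. So $P(A_j,\dots,A_j^{(mL)})=0$ on $T_m$ for some nonzero real polynomial $P$.

*Step 3. Conclusion.* Among nonzero polynomials that give such an equation on some subinterval, take one of least total degree. Its partial derivative in its highest-order variable has smaller degree, and so is nonzero along $A_j$ at some point of that subinterval. Near this point, the implicit function theorem shows that $A_j$ is constant or solves an explicit analytic differential equation. In either case $A_j$ is analytic there.

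Treating the $A_j$ in turn gives a subinterval on which (A.2) has analytic coefficients, and hence analytic solutions. ∎

The next lemma says that singularities do not cancel in a generic linear combination. Its countability argument follows the usual proof of the Poincaré–Volterra theorem.

**Lemma 3.** [A Common Riemann Surface] *Let $\mathcal E$ be a finite-dimensional complex space of holomorphic functions on a disc $\Delta$, not all constant. There are countably many proper subspaces of $\mathcal E$ with the following property. If $f$ and $\tilde f$ lie in none of them, there is a biholomorphism $\pi:M_f\to M_{\tilde f}$ with $\pi\circ j_f=j_{\tilde f}$.*

We call such elements of $\mathcal E$ *generic*.

**Proof.** A rational disc is one with rational radius and centre in $\mathbb Q+i\mathbb Q$. A chain $C$ is a finite sequence of successively overlapping rational discs, the first contained in $\Delta$. If $e\in\mathcal E$ continues analytically along $C$, let $e_C$ denote the resulting function on the last disc. Consider the following conditions on $e$:

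1. $e$ continues along $C$.
2. $e$ continues along $C$ and $C'$, and $e_C=e_{C'}$ on the intersection of the last discs.
3. $e$ continues along $C$, and $e_C$ is a root of a monic polynomial with coefficients holomorphic on $D$. Here $D$ is a given rational disc containing the last disc of $C$.

Each condition defines a linear subspace. For the third, this is because the elements integral over a subring form a ring. There are countably many conditions. Take those subspaces that are proper, together with the subspace of constants in $\mathcal E$. Any of these conditions satisfied by a generic $f$ is then satisfied by every $e\in\mathcal E$.

Fix a generic $f$ and any $e\in\mathcal E$, and write $\tau=\tau_f$, $\upsilon=\upsilon_f$. We show that $e\circ\tau$ extends holomorphically from $j_f(\Delta)$ to $M_f$.

Let $M^\circ$ be $M_f$ without the critical points of $\tau$. It is connected. A *sheet* is an open subset of $M^\circ$ that $\tau$ maps biholomorphically onto a rational disc. Each sheet $N$ is reached from a fixed sheet in $j_f(\Delta)$ through successively overlapping sheets. Their images form a chain $C$ along which $f$ continues, with $f_C\circ\tau=\upsilon$ on $N$. If two sheets overlap, $f$ satisfies condition 2 for any such chains leading to them. So $e$ satisfies conditions 1 and 2 for these chains, and the functions $e_C\circ\tau$ glue to a holomorphic function $\tilde e$ on $M^\circ$.

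Near a critical point, choose a coordinate $\zeta$ with $\tau=c+\zeta^k$. The elementary symmetric functions of the values $\upsilon(\omega\zeta)$, $\omega^k=1$, are holomorphic functions of $\tau$ on a small rational disc $D$ containing $c$. Hence $f$, and therefore $e$, satisfies condition 3 for a chain leading to a sheet in $\{\zeta\ne0:c+\zeta^k\in D\}$. This set is connected, so $\tilde e$ satisfies the monic equation throughout it. Thus $\tilde e$ is bounded near $\zeta=0$, and the singularity is removable.

Taking $e=\tilde f$ makes $M_f$ a continuation of $\tilde f$, and (R1) provides $\pi$. Exchanging $f$ and $\tilde f$ gives a map in the other direction. Both compositions are the identity on an open set, and hence everywhere. ∎

### A.3. Proof of Theorem 2

By Lemma 2, for $t_0$ in a dense open subset of $T$, the elements of $E$ are analytic near $t_0$ and those of $H$ are analytic near $y_0=f_{s_0}(t_0)$. Fix such a $t_0$, and put $u_0=\Gamma(t_0)$. Extend these functions to small discs $\Delta_1$ and $\Delta_2$ centred at $t_0$ and $y_0$. Let $\mathcal E$ and $\mathcal H$ be the complex spans of the extensions.

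Call $s$ generic if $f_s\in\mathcal E$ and $h_s\in\mathcal H$ are both generic. By (F1), the preimage in $\mathcal S$ of a proper subspace is closed with empty interior. Generic points are therefore dense, by Baire's theorem. Fix one, $s_*$, and let $(M_1,j_1)$ and $(M_2,j_2)$ be given by (R1) for $f_{s_*}$ on $\Delta_1$ and $h_{s_*}$ on $\Delta_2$.

*Step 1. Generic members induce automorphisms.* Call $(f,h)\in\mathcal E\times\mathcal H$ an *inverse pair* if $f(t_0)\in\Delta_2$ and $h\circ f=\mathrm{id}$ near $t_0$. For $s$ in a ball $B$ around $s_0$, $(f_s,h_s)$ is an inverse pair.

For any inverse pair, exchanging $\tau$ and $\upsilon$ makes $M_f$ a continuation of $h$, and $M_h$ a continuation of $f$. By (R1) and the identity theorem, there is a biholomorphism $M_f\to M_h$ sending $j_f(t)$ to $j_h(f(t))$ for $t$ near $t_0$. If $f$ and $h$ are generic, Lemma 3 turns it into a biholomorphism $M_1\to M_2$ sending $j_1(t)$ to $j_2(f(t))$.

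In particular $M_1$ and $M_2$ are isomorphic. They carry nonconstant holomorphic functions, so they are noncompact. Let $U$ be their universal cover, the plane or the unit disc. Lift $j_i$ to $\sigma_i:\Delta_i\to U$. Let $\chi$ and $\varphi$ be the pullbacks to $U$ of the functions $\tau$ on $M_1$ and $M_2$. Then
$$\chi\circ\sigma_1=\mathrm{id},\qquad\varphi\circ\sigma_2=\mathrm{id}.$$
We may take $\sigma_1(t_0)=\sigma_2(y_0)=0$. Lifting the biholomorphism shows that, for each generic inverse pair,
$$g=\sigma_2\circ f\circ\chi\quad\text{coincides near }0\text{ with an automorphism of }U.\tag{A.3}$$

*Step 2. The cover is the plane.* Suppose $U$ is the disc. The Taylor coefficients of $h\circ f-\mathrm{id}$ at $t_0$ are holomorphic in $(f,h)$ on the open set where $f(t_0)\in\Delta_2$. The inverse pairs are their common zeros. For generic $s\in B$, the pair $(f_s,h_s)$ is not isolated among them, by (F2). So (R3) gives a nonconstant holomorphic curve $(f^\lambda,h^\lambda)$ of inverse pairs, equal to $(f_s,h_s)$ at $\lambda=0$.

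A subspace that does not contain $f_s$ contains $f^\lambda$ for only countably many $\lambda$, and likewise for $h^\lambda$. The pair is therefore generic for all but countably many $\lambda$. By (A.3) and continuity, $g^\lambda=\sigma_2\circ f^\lambda\circ\chi$ satisfies (A.1) for all $(\lambda,\xi)$ near $(0,0)$.

For fixed $\xi$, both terms on the left of (A.1) are subharmonic in $\lambda$. Their sum is constant, so both are harmonic. The Laplacian of $|g^\lambda(\xi)|^2$ is $4|\partial_\lambda g^\lambda(\xi)|^2$, so $g^\lambda$ does not depend on $\lambda$. Then neither does $f^\lambda=\varphi\circ g^\lambda\circ\sigma_1$, nor its inverse $h^\lambda$. This contradiction shows that $U=\mathbb C$. Hence $\varphi$ and $\chi$ are entire, and the maps (A.3) are affine.

*Step 3. Real coordinates.* The function $f_{s_*}$ is real on the real diameter of $\Delta_1$. So the conjugate surface of $M_1$, with the functions $\bar\tau$ and $\bar\upsilon$, is a continuation of $f_{s_*}$. By (R1), there is an antiholomorphic self-map of $M_1$ sending $j_1(t)$ to $j_1(\bar t)$.

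Its lift to $\mathbb C$ fixing $0$ sends $\sigma_1(t)$ to $\sigma_1(\bar t)$. This lift is an antiholomorphic involution, so it is $\xi\mapsto\omega\bar\xi$ with $|\omega|=1$. After a rotation of the coordinate, $\sigma_1$ is real and increasing on the real diameter. Normalize $\sigma_2$ in the same way. Then $\chi$ and $\varphi$ are real on $\mathbb R$, and $\chi'(0)>0$.

Shrink $B$ so that $g_s=\sigma_2\circ f_s\circ\chi$ is defined on a fixed neighbourhood of $0$. It is continuous in $s$ and affine for generic $s$. Hence $g_s(\xi)=a(s)+b(s)\xi$ for all $s\in B$, with $a,b$ real and continuous and $b>0$. Shrinking $B$ once more, there are fixed open intervals around $0$ on which, respectively,
$$f_s\circ\chi=\varphi\circ g_s\qquad\text{and}\qquad h_s\circ\varphi=\chi\circ g_s^{-1},\qquad s\in B.\tag{A.4}$$
The first identity is (2.3).

*Step 4. Admissibility.* By (A.4) and the identity theorem, the entire functions $\varphi\circ g_s$, $s\in B$, span a finite-dimensional space. So do the functions $\chi\circ g_s^{-1}$.

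Suppose $b$ is nonconstant. It then takes infinitely many values, so there is a linear relation among functions $\varphi\circ g_s$ with distinct slopes. Solving for the term with the largest slope gives
$$\varphi(\xi)=\sum_ic_i\,\varphi(\alpha_i+\theta_i\xi),\qquad0<\theta_i<1.$$
Thus $\max_{|\xi|\le R}|\varphi|\le C\max_{|\xi|\le\theta R}|\varphi|$ for some $C$, some $\theta<1$ and all large $R$. Iteration gives polynomial growth, so $\varphi$ is a polynomial. The same argument applies to $\chi$. This is case (LS).

Suppose $b$ is constant, and rescale the argument of $\chi$ so that $b=1$. By (F2), the range of $a$ contains an interval. The translates $\varphi(\alpha+\cdot)$, for $\alpha$ in this interval, lie in a finite-dimensional space, and so do their derivatives in $\alpha$. Hence $\varphi$ solves a nontrivial linear differential equation with constant coefficients, and is an exponential polynomial. The same argument applies to $\chi$. This is case (L). ∎

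## Appendix B. Proof of Theorem 1

**Lemma 4.** *A strictly increasing exponential polynomial is unbounded on $\mathbb R$.*

**Proof.** Otherwise, subtract its limit at $+\infty$. The complex span of the translates of the result is nonzero, finite-dimensional and closed under differentiation. It therefore contains some $e^{\lambda\xi}$. But every element of this span is bounded on $\mathbb R$ and tends to zero at $+\infty$, and no exponential has both properties. ∎

Now $I=\mathbb R$ and $J=\mathcal Y$. Let $I_0$ be a component of the set of active $t$. Its finite endpoints are inactive, so $J_0=f_s(I_0)$ does not depend on $s$. Fix any $s_0$, and take a representation (A.4) on a ball $B$ around $s_0$, with $\chi(0)\in I_0$.

*Step 1. Extension in $\xi$.* Let $\Xi$ and $\Xi'$ be the interiors of
$$\{\xi\in\mathbb R:\chi(\xi)\in I_0,\ f_s(\chi(\xi))=\varphi(g_s(\xi))\text{ for all }s\in B\},$$
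$$\{\xi\in\mathbb R:\varphi(\xi)\in J_0,\ h_s(\varphi(\xi))=\chi(g_s^{-1}(\xi))\text{ for all }s\in B\}.$$
In each definition, it suffices to check the equality for $s$ in a nonempty open subset of $B$. Indeed, by (F1) and (A.4), for each $e\in E$ the germ of $e\circ\chi$ at $0$ has an entire extension $\Lambda e$. The map $\Lambda$ is linear and $\Lambda f_s=\varphi\circ g_s$. So $e\mapsto e(\chi(\xi))-\Lambda e(\xi)$ is a linear functional, to which (F1) applies. The argument for $H$ is the same.

Let $\xi\in\Xi$ and $s\in B$. For $(\xi',s')$ near $(g_s(\xi),s)$, we have $g_{s'}^{-1}(\xi')\in\Xi$. Hence $\varphi(\xi')\in J_0$ and $h_{s'}(\varphi(\xi'))=\chi(g_{s'}^{-1}(\xi'))$. By the previous paragraph, $g_s(\xi)\in\Xi'$. Together with the symmetric argument, this gives
$$g_s(\Xi)=\Xi'\qquad\text{for all }s\in B.$$

Let $\Xi_0$ be the component of $\Xi$ containing $0$. If $\xi_*$ is a finite endpoint of $\Xi_0$, then $g_s(\xi_*)$ lies in the countable set of endpoints of components of $\Xi'$. By continuity, it equals a constant $\xi_*'$ on $B$. Two finite endpoints would make $g_s$ independent of $s$, contrary to (F2).

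If there is one finite endpoint, then $g_s(\xi)=\xi_*'+b(s)(\xi-\xi_*)$ with $b$ nonconstant, so $\varphi$ and $\chi$ are polynomials. Replace $\chi$, $\varphi$ and $g_s$ by
$$\chi(\xi_*\pm e^{\pm\xi}),\qquad\varphi(\xi_*'\pm e^{\pm\xi}),\qquad\xi\pm\log b(s),$$
using the upper signs if $\Xi_0=(\xi_*,\infty)$ and the lower signs otherwise. The new representation is of type (L).

In every case we now have an admissible representation with
$$f_s\circ\chi=\varphi\circ g_s\ \text{ on }\mathbb R\quad(s\in B),\qquad\chi(\mathbb R)\subset I_0,\tag{B.1}$$
and $\chi$ is strictly increasing on some interval.

*Step 2. Monotonicity and range.* Suppose $\chi$ has a local extremum at $\xi_1$. By (B.1), $\varphi$ has one at $g_s(\xi_1)$ for each $s\in B$. Since $\varphi$ has countably many critical points, $g_s(\xi_1)$ is constant on $B$. Then so is $f_s(\chi(\xi_1))$, contrary to (F2). Hence $\chi$ is strictly increasing, and so is $\varphi$.

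If a limit $\chi(\pm\infty)$ belonged to $I_0$, its image under $f_s$ would be $\varphi(\pm\infty)$ for all $s\in B$, again contrary to (F2). Thus $\chi(\mathbb R)=I_0$ and $\varphi(\mathbb R)=J_0$.

*Step 3. Extension in $s$.* Suppose two such representations, $(\varphi,\chi,g_s)$ and $(\tilde\varphi,\tilde\chi,\tilde g_s)$, hold on a common ball. Let $\mathcal G$ be the group of homeomorphisms of $I_0$ generated by the maps $h_s\circ f_{s'}$, for $s,s'$ in that ball. Both $\chi^{-1}\mathcal G\chi$ and $\tilde\chi^{-1}\mathcal G\tilde\chi$ are connected groups of increasing affine maps. By (F2), neither has a common fixed point.

Any such group contains all translations. If all its slopes equal one, it is a nontrivial connected subgroup of $\mathbb R$. Otherwise it has an element with a unique fixed point, which some other element moves. The commutators with the first element then form a connected set of translations containing the identity and a nontrivial translation. Such a set generates all translations.

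An affine map without fixed points is a translation. Hence $\theta=\chi^{-1}\circ\tilde\chi$ conjugates each translation to a translation, so $\theta(\xi+c)-\theta(\xi)$ does not depend on $\xi$. Since $\theta$ is continuous, it is affine. So is $\varphi^{-1}\circ\tilde\varphi=g_s\circ\theta\circ\tilde g_s^{-1}$.

The point $s_0$ was arbitrary, so the balls cover $\mathcal S$. By connectedness, one pair $(\varphi,\chi)$ makes $\varphi^{-1}\circ f_s\circ\chi$ affine for every $s\in\mathcal S$, with continuous coefficients $a$ and $b$. If $\varphi$ and $\chi$ are not both polynomials, every local representation is of type (L). Then $b$ is locally constant, hence constant, and can be normalized to one. This proves (b).

By Lemma 4, $I_0=\chi(\mathbb R)$ is unbounded, which proves (a).

*Step 4. The converse.* In both (L) and (LS), each of
$$\varphi\big(a(s)+b(s)\xi\big)\qquad\text{and}\qquad\chi\big(\{\xi-a(s)\}/b(s)\big)$$
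is a finite sum of products of a continuous function of $s$ and a function of $\xi$. Substituting $\xi=\chi^{-1}(\Gamma^{-1}(u))$ in the first gives (2.1) on $\mathcal U_0$. Substituting $\xi=\varphi^{-1}(y)$ in the second gives (2.2) on $\varphi(\mathbb R)$. At values of $u$ and $y$ not covered by a component, $Q(u\mid s)$ and $F(y\mid s)$ do not depend on $s$. Collect a constant and the regressors from each of the at most two components. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 3

The image of $s\mapsto(f_s,h_s)$ is a path-connected subset of $E\times H$. If it has two points, it contains an injective continuous path. Use the interior of the parameter interval of this path as a new set $\mathcal S$, and the coordinates in bases of $E$ and $H$ as new regressors.

Assumption 1 and both specifications still hold. By Remark 1, Assumption 2 holds on a subinterval, where injectivity guarantees an active level. Theorem 1 then gives a strictly increasing exponential polynomial with $\varphi(\mathbb R)\subset\mathcal Y$. This contradicts Lemma 4. ∎

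### C.2. Proof of Theorem 4

Polynomial regressors satisfy Assumption 2. Take the representation of Theorem 1 on one component.

*Step 1. The scale is constant.* In case (LS), let $m$ and $n$ be the degrees of $\varphi$ and $\chi$. For each $\xi$, both $\varphi(a+b\xi)$ and $\chi((\xi-a)/b)$ are polynomials in $s$. By interpolation in $\xi$, so are their leading coefficients, which are multiples of $b^m$ and $b^{-n}$. Then $b^{mn}$ and its reciprocal are polynomials, so $b$ is constant. We may therefore assume (L).

*Step 2. Functions of the index.* Let $\mathcal V$ be the complex span of the constants and of the translates of $\varphi(\xi)$ and $\chi(-\xi)$. It is finite-dimensional and closed under differentiation. The identities
$$\varphi(a(s)+\xi)=w_Q(s)'\beta(\Gamma(\chi(\xi))),\qquad\chi(\xi-a(s))=w_D(s)'\gamma(\varphi(\xi))\tag{C.1}$$
show that $\psi\circ a$ lies in the complex span of $(1,w_Q,w_D)$ for each $\psi\in\mathcal V$.

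*Step 3. There are no exponentials.* Restrict $s$ to a line segment, with coordinate $x$, on which $a$ is nonconstant. Suppose $e^{\lambda\xi}\in\mathcal V$ with $\lambda\ne0$. Then $P=e^{\lambda a}$ is a nonconstant polynomial in $x$, and $a'=P'/(\lambda P)$. This rational function is real on the segment, hence on the whole real line away from its poles. It is asymptotic to $\deg P/(\lambda x)$ at infinity.

It follows that $\lambda$ is real, that all such $\lambda$ have the same sign, and that $a$ is not a polynomial. In particular $\xi\notin\mathcal V$, so the polynomial parts of $\varphi$ and $\chi$ are constant. Hence $\varphi$ has a finite limit at one end of $\mathbb R$, and $\chi$ has a finite limit at the other. Since $f_s$ is continuous on all of $\mathbb R$, (B.1) shows that $\varphi$ has finite limits at both ends. This contradicts Lemma 4.

So $\varphi$ and $\chi$ are polynomials. Then $\chi(\mathbb R)=\mathbb R$, and $a$ is a polynomial because $\xi\in\mathcal V$. This proves (4.1). For the converse, the left sides of (C.1) are polynomials in $s$ of bounded degree. ∎

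### C.3. Proof of Corollary 1

(a) The function $\varphi\circ a$ lies in the span of $w_Q$. In a coordinate on which $a$ depends, its degree is at least $\deg\varphi$. Hence $\deg\varphi\le2$. A strictly increasing polynomial has odd degree, so $\varphi$ is affine. The same argument applies to $\chi$ and $w_D$.

(b) Steps 1 and 2 of Section C.2 apply to the local representation of Theorem 2. This is because the translates of an exponential polynomial over any interval span all its translates. Choose a segment parallel to a coordinate axis on which $a$ is nonconstant. On this segment, $\psi\mapsto\psi\circ a$ maps $\mathcal V$ injectively into the affine functions, so $\dim\mathcal V=2$.

The space $\mathcal V$ contains the constants and is closed under differentiation and conjugation. It is therefore spanned by $\{1,\xi\}$, or by $\{1,e^{\lambda\xi}\}$ with $\lambda$ real and nonzero. In the first case $\varphi$ and $\chi$ are affine. In the second, $\varphi(\xi)=y_*+ce^{\lambda\xi}$ and $\chi(\xi)=t_*-c'e^{-\lambda\xi}$. Substituting in (2.3) gives the two stated forms. ∎
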